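# WHEN THE STOCHASTIC EM ALGORITHM KEEPS A SUPERFLUOUS LATENT CLASS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The SEM algorithm estimates the number of components of a mixture by discarding those which become too small. We examine this device for latent class models fitted with one class too many. The true classes are assumed to have positive probabilities and to differ on every item, with at least twice as many items as true classes.

For small thresholds and a random start with full support, SEM keeps the superfluous class for exponentially many iterations with probability bounded away from zero. We then start SEM at the true parameter with one class duplicated. For a small constant threshold and typical samples of size N, we find the exact order of this probability. It is 1, 1/log N or N^{ν/4} according as ν is positive, zero or negative, where ν is the number of degrees of freedom of the largest item minus the total for the other items.

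*Keywords:* SEM ALGORITHM; LATENT CLASS MODEL; NUMBER OF COMPONENTS; ABSORBING BOUNDARY; CONTINGENCY TABLE

## 1. Introduction

Celeux and Diebolt (1988) (CD88) report from experiments that, for reasonable sample sizes, SEM recovers the number of components from any upper bound and any starting point. They illustrate this on a 2⁴ contingency table, where SEM goes from three latent classes to two.

This article asks how far that observation can be turned into a theorem for the model of their illustration. A superfluous latent class need not disappear. It may instead share a true class with another fitted class, each of the two taking some of the levels of one item. Random imputation can create such an arrangement, but cannot remove the zero probabilities which define it. We show that this happens for every format of table, and that from a start at the truth the format decides how often.

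Section 2 describes the model and the algorithm. Subsection 3.1 reviews earlier work, and Subsection 3.2 states the two theorems. They are proved in Sections 4 and 5. Section 6 applies them to particular tables.

## 2. Presentation of the model and of the algorithm

### 2.1. *The latent class model*

An observation x = (x₁,…,x_d) records d items, item j having m_j ≥ 2 levels. The complete and incomplete densities are

$$g(x,k;\phi)=p_k\prod_{j}\theta_{kj}(x_j),\qquad f(x;\phi)=\sum_k g(x,k;\phi).$$

We identify φ with the array (p_kθ_{kj}(v)). The data are an N-sample from a model with classes 1,…,K\* and parameter φ\*. We write g\* and f\* for the true densities, and f_N for the observed frequencies. Put

$$h=N^{-1/2},\qquad D=\sum_j(m_j-1),\qquad \nu_j=2(m_j-1)-D,\qquad \nu=\max_j\nu_j .$$

### 2.2. *The SEM algorithm*

We fit K\*+1 classes, labelled 0,1,…,K\*. The iteration φⁿ → φⁿ⁺¹ has three steps.

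**E-step:** compute the posterior probabilities g(x,k;φⁿ)/f(x;φⁿ).

**S-step:** label the observations independently with these probabilities.

**M-step:** set p_kθ_{kj}(v) equal to the proportion of observations having label k and x_j = v.

As in CD88, an *A event* occurs when a class receives fewer than Nc(N) observations, where c(N) > 0 is a threshold. Let T_A be the time of the first A event. The number of classes is lowered only at such events, so SEM reports K\*+1 classes until T_A. What is done afterwards plays no part here.

By *pooling* we mean identifying the labels 0 and 1. This turns φ into a K\*-class parameter $\bar\phi$, whose first class has weight w = p₀+p₁ and item distributions π_j = (p₀θ_{0j}+p₁θ_{1j})/w.

### 2.3. *Splits*

Choose an item j and a nonconstant function a from its levels to [0,1]. The *split* φ_a is obtained from φ\* by replacing class 1 with two classes such that

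$$p_0\theta_{0j}=a\,p_1^*\theta^*_{1j},\qquad p_1\theta_{1j}=(1-a)\,p_1^*\theta^*_{1j},\qquad \theta_{0l}=\theta_{1l}=\theta^*_{1l}\quad(l\ne j).$$

Every split satisfies f(·;φ_a) = f\*. We call it *hard* if a takes only the values 0 and 1. Note that a coordinate of φⁿ which vanishes remains zero.

## 3. Survival of the superfluous class

### 3.1. *Earlier results*

The asymptotic results of CD88, Diebolt and Celeux (1993) and Nielsen (2000) describe Gaussian fluctuations of SEM around a regular maximum of the likelihood. Blömer, Bujna and Kuntze (2013) compare single EM and SEM updates, and Dwivedi et al. (2020) study the slow convergence of EM for overfitted Gaussian mixtures. For Bayesian procedures, the fate of superfluous components is studied by Rousseau and Mengersen (2011) and Miller and Harrison (2013). We know of no earlier determination of the error probability of the SEM deletion rule for latent classes.

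The underlying geometry is known. See Gyllenberg et al. (1994) for non-identifiability, Rusakov and Geiger (2005) for the singularities of the binary two-class model, and Fienberg et al. (2007) and Allman et al. (2017) for estimates on the boundary.

Our proofs borrow three ideas:

- the exponential test functions for fixation probabilities in genetics (Kimura (1962));
- the test functions of Lamperti (1960) for chains with small drift;
- the conservation of differences of squared norms under gradient flow in factorized models (Du, Hu and Lee (2018)).

Related effects of noise appear in Katzenberger (1991), for motion along a manifold of equilibria, and in Chen et al. (2023), for attraction towards redundant neural networks.

### 3.2. *Statement of the results*

*Notation and assumptions:*

**(H1)** All the p\*_k and θ\*_{kj}(v) are positive.

**(H2)** For every item j, the distributions θ\*_{kj}, k = 1,…,K\*, are distinct.

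**(H3)** d ≥ 2K\*.

Put c₀ = ¼ min p\*_kθ\*_{kj}(v). Fix Z > 0, and call a sample *typical* if max_x |f_N(x) − f\*(x)| ≤ Zh. This has probability at least 1 − Z⁻². The symbols P and E refer to the random drawings of SEM, the sample being fixed. Below, β > 0 depends only on φ\*.

**Theorem 1**

*Assume (H1)–(H3). Let φ_a be a split, let min a < a₀ < max a, and suppose c(N) ≤ 3c₀ min(a₀, 1−a₀). There exist a neighbourhood 𝒩 of φ_a and c > 0 such that, for N large, every typical sample and every φ⁰ ∈ 𝒩,*

$$P(T_A>e^{\beta N})\ge c .$$

*If the split is hard, c can be taken arbitrarily close to 1 by shrinking 𝒩. If K\* = 1, the same bounds hold for P(T_A = ∞).*

In particular, suppose that c(N) ≤ c₀ and that φ⁰ is drawn from a fixed distribution with full support. Then SEM is inconsistent for K\* at every horizon up to e^{βN}, whatever the format of the table.

The next theorem gives the algorithm a start at the truth and away from every hard split. Put

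$$\gamma_N=\begin{cases}1&\text{if }\nu>0,\\ 1/\log N&\text{if }\nu=0,\\ N^{\nu/4}&\text{if }\nu<0.\end{cases}$$

**Theorem 2**

*Assume (H1)–(H3). Let φ⁰ be obtained from a K\*-class parameter within Zh of φ\* by dividing class 1 into two identical classes of equal weight. There are positive constants c and C such that, for N large and every typical sample:*

*(i) if c(N) ≤ c₀, then P(T_A > e^{βN}) ≥ cγ_N, and when K\* = 1 also P(T_A = ∞) ≥ cγ_N;*

*(ii) if c(N) ≥ c₁ for a constant c₁ > 0, on which C may depend, then P(T_A > N log²N) ≤ Cγ_N.*

*Remarks:*

(i) Take a constant threshold in (0,c₀] and any horizon between N log²N and e^{βN}. From this start, SEM lowers the number of classes with probability tending to one if and only if

$$m_j-1\le\sum_{l\ne j}(m_l-1)\quad\text{for every }j .$$

This is also the condition for the format to possess a hyperdeterminant (Gelfand, Kapranov and Zelevinsky (1994)), a fact which we do not use.

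(ii) For K\* = 1, the start amounts to partitioning the sample by tossing a fair coin.

(iii) The lower bounds hold however small the threshold is. We do not prove the upper bound for thresholds tending to zero, and we do not treat more than one superfluous class.

In the proofs, c and C denote positive constants which may change from line to line. They may depend on φ\* and Z, but not on N or on the typical sample, and N is large.

## 4. Behaviour of SEM near a split

### 4.1. *A linear independence property*

Let Π = ⊗_jθ\*_{1j}. Let H_j be the space of functions of x_j centred under Π, and H = ⊕H_j. Let H⁽²⁾ be the span of the products b_jb_l with b_j ∈ H_j, b_l ∈ H_l and j ≠ l.

In L²(g\*), let 𝒜 be the space of centred functions of (x,k) which are additive in x for each k. We embed H⁽²⁾ in L²(g\*) by letting its elements vanish for k ≠ 1. It is orthogonal to 𝒜. Let 𝒫 be conditional expectation given x.

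**Lemma 1**

*The operator 𝒫 is injective on 𝒜 ⊕ H⁽²⁾.*

*Proof:*

Suppose 𝒫(u+B) = 0, so that u+B is orthogonal to all functions of x. Fix a class k and a set J of at most two items. By (H3), we can allot two items outside J to each class k′ ≠ k, all these items being distinct. On each of them choose, by (H2), a function with mean 0 in class k′ and mean 1 in class k. Multiply all these functions together and by arbitrary functions of x_j, j ∈ J, centred in class k.

Within each class k′ ≠ k, this product is orthogonal to additive functions. Taking k = 1 and |J| = 2 therefore gives B = 0. Taking any k and |J| = 1 then shows that u is constant in each class. Finally, J = ∅ gives u = 0. ∎

### 4.2. *Proof of Theorem 1*

*Coordinates.* Let the split item be item 1. For a general parameter put

$$a=\frac{p_0\theta_{01}}{w\pi_1},\qquad \lambda=\frac{p_0}{w},\qquad \zeta_l=\theta_{0l}-\theta_{1l}\ \ (l\ge2),\qquad \xi=(\bar\phi-\phi^*,\zeta).$$

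Then λ = Σ_vπ₁(v)a(v), and (a,ξ) are smooth coordinates in which the splits are the points ξ = 0. We have

$$g(x,0)=w\pi_1a\prod_{l\ge2}\{\pi_l+(1-\lambda)\zeta_l\},\qquad g(x,1)=w\pi_1(1-a)\prod_{l\ge2}\{\pi_l-\lambda\zeta_l\}.\tag{4.2.1}$$

Move a₀ slightly, if necessary, so that it is not a value of the given split. Let a° be the indicator of the levels where that split exceeds a₀. For a general a, put ε_v = |a(v) − a°(v)|.

Choose a box ℬ = {ε_v ≤ ℓ_v for all v} such that the given split satisfies these inequalities strictly and no a(v) can equal a₀ in ℬ. Every a in ℬ is nonconstant. For a small r₀, all class weights exceed c(N) when a ∈ ℬ and |ξ| ≤ r₀. The estimates below are uniform on this set.

*Contraction of ξ.* Let 𝒟(φ) be the Kullback–Leibler divergence KL(f\*, f(·;φ)). Let T be the EM operator with f\* in place of f_N.

At ξ = 0, the derivative of f/f\* with respect to ξ is the image under 𝒫 of

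$$u+(a-\lambda)\sum_{l\ge2}\zeta_l/\theta^*_{1l}\ \in\ \mathcal A\oplus H^{(2)},$$

where u is the score of the variation of $\bar\phi$. It is injective by Lemma 1. Hence, for r₀ small, 𝒟 ≍ |ξ|² and |∂_ξ𝒟| ≥ c|ξ|.

The usual EM inequality and Pinsker's inequality give

$$\mathcal D(\phi)-\mathcal D(T\phi)\ge \mathrm{KL}\big(g(\cdot;T\phi),g(\cdot;\phi)\big)\ge c|T\phi-\phi|^2 .$$

Moreover,

$$\partial_\xi\mathcal D=-\sum_{x,k}(f^*g/f-g)\,\partial_\xi\log g .$$

The factors a and 1−a in (4.2.1) disappear from ∂_ξ log g, which is thus a sum of bounded functions of the pairs (k,x_j). Consequently |∂_ξ𝒟| ≤ C|Tφ−φ|, and 𝒟(Tφ) ≤ ϱ²𝒟(φ) for some ϱ < 1.

Let e_n be the distance between the frequency table of (x,k) drawn at step n and the table f\*g/f computed at φⁿ⁻¹. Since √𝒟 is Lipschitz near the splits, for small e_n we have

$$\sqrt{\mathcal D(\phi^n)}\le\varrho\sqrt{\mathcal D(\phi^{n-1})}+Ce_n,\qquad |\phi^n-\phi^{n-1}|\le C\sqrt{\mathcal D(\phi^{n-1})}+Ce_n.\tag{4.2.2}$$

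Let n\* = ⌊tN⌋, with t > 0 to be chosen. Stop the chain at n\*, or earlier if a leaves ℬ or |ξ| exceeds r₀. By Hoeffding's inequality and Chebyshev's inequality for martingales, the event

$$\mathcal G=\Big\{\max e_n\le h\log N,\ \ \sum e_n^2\le Ct\Big\}$$

has probability 1−o(1), the indices running up to the stopping time. On 𝒢, if 𝒩 is small, (4.2.2) shows that the chain stops early only by leaving ℬ. It also gives, for the sum over the times before stopping,

$$\sum|\xi^n|^2\le C(|\xi^0|^2+t).\tag{4.2.3}$$

*One step of a.* Draw the pooled labels first, and then divide the pooled class. Given the pooled labels, the new values ε′_v are independent. Each is the mean of n_v ≤ N independent Bernoulli variables. If n_v = 0, which does not happen on 𝒢, put ε′_v = 0.

By (4.2.1), the Bernoulli parameter of an observation x with x₁ = v is

$$\varepsilon_v\Big\{1\pm(1-\varepsilon_v)\sum_{l\ge2}\frac{\zeta_l(x_l)}{\pi_l(x_l)}+O(|\xi|^2)\Big\}.$$

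It is at most some constant τ₀ < 1.

Let $\bar\varepsilon_v$ be the conditional mean of ε′_v. For the step from n to n+1, let κ_n be the least nonnegative number such that $\bar\varepsilon_v\le(1+\kappa_n)\varepsilon_v$ for all v. The sum in braces is centred under ⊗_{l≥2}π_l. On 𝒢, the empirical distribution of the observations concerned is within C(|ξⁿ|+e_{n+1}) of this product. Hence

$$\kappa_n\le C(|\xi^n|^2+e_{n+1}^2).$$

Choose ι > 0 such that e^{2ι}ε_v < ℓ_v on 𝒩. By (4.2.3), for t and 𝒩 small, Σκ_n ≤ ι on 𝒢.

*Absorption.* Let X be a sum of independent Bernoulli variables with parameters at most τ₀. Concavity of the logarithm gives, for 0 < y ≤ ∞,

$$Ee^{-yX}\ge e^{-F(y)EX},\qquad F(y)=-\tau_0^{-1}\log\{1-\tau_0(1-e^{-y})\}.$$

The continuous function 1/F(y) − 1/y is positive and has positive limits at 0 and ∞. It is therefore at least some c₂ > 0. With the convention exp(−ε/0) = 1{ε=0}, we obtain for every ϑ ≥ 0

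$$E(e^{-\varepsilon_v'/\vartheta}\mid\text{pooled labels})\ge\exp\{-\bar\varepsilon_v/(\vartheta+c_2/N)\}.\tag{4.2.4}$$

Define

$$\vartheta^*=c_2n^*/N,\qquad \vartheta_0=e^{-\iota}\vartheta^*,\qquad \vartheta_{n+1}=\{(1+\kappa_n)\vartheta_n-c_2/N\}_+ .$$

By (4.2.4), conditional independence and Jensen's inequality, the stopped sequence

$$X_n=\prod_v\{\exp(-\varepsilon^n_v/\vartheta_n)-\exp(-\ell_v/\vartheta^*)\}_+$$

is a submartingale with values in [0,1]. Moreover X₀ ≥ c.

On 𝒢 we have ϑ_n ≤ ϑ\*, so X_n vanishes on leaving ℬ. If the chain reaches time n\*, then ϑ_{n\*} = 0 on 𝒢. Hence, with probability at least X₀ − o(1), the event 𝒢 holds, no A event has occurred, and a = a° at time n\*. For a hard split, X₀ is brought close to 1 by taking first t and then 𝒩 small.

From time n\* on, a remains equal to a°. By (4.2.2), ξ is o(1) at that time, and it stays small as long as the e_n are below a constant depending only on φ\*. By Hoeffding's inequality, this lasts e^{βN} steps with probability 1−o(1). If K\* = 1, the labels are now determined by x₁ and never change. ∎

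## 5. Behaviour of SEM near a duplicated class

We now prove Theorem 2. The idea is that the two copies of the class can move far apart along only one item at a time. Along item j, their distance behaves like a Bessel process of dimension ν_j. Their weights reach the threshold in about N iterations, and γ_N is the order of the probability that the distance becomes macroscopic first.

We may suppose c₁ ≤ c₀ in part (ii), and we put c₁ = c₀ in part (i). We let the iteration run regardless of the threshold, which changes nothing up to T_A. The notation of Subsection 4.1 is kept. A prime on a state variable denotes its next value, and Δ its increment. Expectations of increments are conditional on the current state.

### 5.1. *One iteration*

Put λ = p₀/w and a_j = p₀θ_{0j}/(wπ_j). Decompose the additive function

$$\alpha=\sum_ja_j(x_j)-(d-1)\lambda=p+b,\qquad p\in\mathbb R,\quad b=\sum_jb_j\in H .$$

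For such functions, ⟨·,·⟩, |·| and gradients refer to L²(Π). Define

$$q=p(1-p),\qquad S=|b|^2,\qquad \bar S=S+h,\qquad B=\sum_{j<l}b_jb_l,\qquad Q=|B|^2=\sum_{j<l}|b_j|^2|b_l|^2 .$$

Let $\bar g$ be g(·;φ) with the labels pooled, and put $u=\mathrm{Proj}_{\mathcal A}(\bar g/g^*)$. This is a linear coordinate for $\bar\phi-\phi^*$, and (u,α) determines φ.

By Lemma 1 there is a unique linear map L: H⁽²⁾ → 𝒜 such that the range of Γ = 𝒫(I+L) is orthogonal to 𝒜. Moreover Γ is injective. Put

$$\psi=u-LB/q,\qquad \tilde Q=\|\Gamma B\|^2_{L^2(g^*)}\asymp Q,$$

$$\mathcal E=h^2+Q+|\psi|^2,\qquad \mathcal H=h^2+\tilde Q+A_1\bar S|\psi|^2,\qquad \omega=\mathcal H/h^2,$$

where |ψ| is the norm in L²(g\*) and A₁ is a large constant.

With κ = 1/(D+3) ≤ 1/5, let τ be the exit time from the region

$$\mathcal R=\{c_1/2\le p\le1-c_1/2,\quad S<\delta,\quad \mathcal H\le h^{2-\kappa},\quad |\psi|^2\le h^{2-\kappa}\}.$$

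The constant δ will be reduced finitely many times, and the constants in the one-step estimates do not depend on it. In ℛ we have $\mathcal H\le C\mathcal E$ and $\mathcal H\le C\bar S^2$. At the start, p = 1/2, b = 0 and ψ = O(h).

Let e be h plus the distance between the frequency table of (x,k) drawn in one step and its expectation. Then E eⁿ ≤ C_nhⁿ for every n, and P(e > h log N) is smaller than any power of h.

We cancel the transitions with e > h log N, the chain then staying where it is. This changes the law of the first N² steps, and each one-step expectation below, by less than any power of h. Pathwise estimates refer to the other transitions. For these,

$$\mathcal F:=\mathcal E+e^2\le Ch^{9/5}.$$

**Lemma 2**

*In ℛ we have Δα = μ+η, where μ is determined by the pooled labels and |η| ≤ Ce. Given these labels, η is centred with covariance $\sigma^2h^2\{I+O(\bar S^{1/2})\}$, where σ² = q/p₁\*. Moreover*

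$$\mu=\nabla_b\langle B,\rho\rangle+O(\mathcal F),\qquad \rho=-\mathcal P\psi-\Gamma B/q+O\big(e+\sqrt{\bar S\mathcal E}\big),\tag{5.1.1}$$

*where ρ is held fixed in the gradient. For some ϱ < 1,*

$$|\psi'|\le\varrho|\psi|+C\big(e+\sqrt{\bar S\mathcal E}\big).\tag{5.1.2}$$

*Proof:*

We have a_j − λ = b_j + O(|b_j||u|) and λ − p = O(|b||u|). Classes 0 and 1 have densities w(⊗π_j)F₀ and w(⊗π_j)F₁, where

$$F_0=\lambda\prod_j\Big(1+\frac{a_j-\lambda}{\lambda}\Big),\qquad F_1=(1-\lambda)\prod_j\Big(1-\frac{a_j-\lambda}{1-\lambda}\Big).$$

Expanding the products gives

$$t:=\frac{F_0}{F_0+F_1}=p+b+O(\sqrt Q),\qquad \bar g/g^*=1+u+B/q+O\big(\sqrt{\bar S\mathcal E}\big).$$

The new pooled frequency table is $\hat g=f^*\bar g/f+O(e)$. Hence $\rho=(\hat g-\bar g)/g^*$ equals −𝒫(u+B/q) up to the error in (5.1.1). This is the second formula there. In the first formula, ρ is evaluated at k = 1.

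For a distribution P on the cells put

$$\Phi(P,t)=\sum_jE_P(t\mid x_j)-(d-1)E_Pt .$$

Let $\bar P$ and $\hat P$ be the distributions of x in the pooled class under $\bar g$ and $\hat g$. Then $\alpha=\Phi(\bar P,t)$ and $\alpha'=\Phi(\hat P,\hat t)$, where $\hat t(x)$ is the share of label 0 among the pooled observations of cell x.

Take $\eta=\Phi(\hat P,\hat t-t)$. Given the pooled labels, the $\hat t(x)$ are independent, with means t(x) and variances $t(1-t)/\{N\hat g(x,1)\}$. Also Φ(Π,·) is the orthogonal projection on additive functions. The assertions on η follow.

The map Φ is smooth in P, linear in t, and preserves constants. Thus, up to O(ℱ), the difference $\mu=\Phi(\hat P,t)-\Phi(\bar P,t)$ is the derivative of Φ(·,b) at Π in the direction $\hat P-\bar P=\Pi\tilde\rho$. This derivative is

$$\sum_jE_\Pi\{(b-b_j)\tilde\rho\mid x_j\}-(d-1)E_\Pi(b\tilde\rho)=\sum_j\mathrm{Proj}_{H_j}\{(b-b_j)\tilde\rho\}=\nabla_b\langle B,\tilde\rho\rangle .$$

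Since $\tilde\rho-\rho(\cdot,1)$ is a constant plus O(ℱ), (5.1.1) is proved.

Finally, $\Delta u=\mathrm{Proj}_{\mathcal A}\rho$ and $\Delta(B/q)=O(\sqrt{\bar S\mathcal F})$. The operator $I-\mathrm{Proj}_{\mathcal A}\mathcal P$ on 𝒜 has norm less than 1 by Lemma 1. Hence (5.1.2). ∎

We record the consequences

$$|\mu|^2\le C\bar S\mathcal F,\qquad \Delta p=\langle1,\eta\rangle+O(\mathcal F),\qquad \Delta S=2\langle b,\eta\rangle+O(\mathcal F),\qquad \Delta|\psi|^2=O(\mathcal F).$$

### 5.2. *Control of the lack of fit*

**Lemma 3**

*For A₁ large and then δ small, the following hold in ℛ:*

$$E\Delta(S+A_1|\psi|^2)\le-c\mathcal E+Ch^2,\tag{5.2.1}$$

$$-C\bar S\mathcal F\le\Delta\mathcal H-\langle\nabla\tilde Q,\eta\rangle\le\bar S(-c\mathcal E+Ce^2).\tag{5.2.2}$$

*For each ℓ ≥ 1 and every sufficiently large integer r, the function $V=\omega^r(h/\bar S)^\ell$ satisfies*

$$E\Delta(hV)\le(h/\bar S)^{\ell-1}(-c\,\omega^{r-1}\mathcal E+Ch^2).\tag{5.2.3}$$

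*Proof:*

We first show that $|\nabla\tilde Q|^2\asymp SQ$. The upper bound is immediate. For the lower bound, let |b_j| be the largest norm and put z = S − |b_j|², so that Q ≥ zS/d. We have

$$\langle\nabla\tilde Q,b-b_j\rangle=2\tilde Q+O(z\sqrt Q).$$

If z/S is below a small constant, this is at least cQ, and $|\nabla\tilde Q|^2\ge cQ^2/z\ge cSQ$. Otherwise Q ≥ cS², and we use $\langle\nabla\tilde Q,b\rangle=4\tilde Q$.

Since ΓB is a function of x orthogonal to 𝒜, (5.1.1) can be written

$$\mu=-\frac{\nabla\tilde Q}{2qp_1^*}+\nabla_b\langle B,\rho_1\rangle+O(\mathcal F),\qquad |\rho_1|\le C\big(|\psi|+e+\sqrt{\delta\mathcal E}\big).$$

Apply Taylor's formula, Young's inequality and the bound $\bar SQ\le2SQ+h^3$. Together with (5.1.2), they give

$$\begin{aligned}
\Delta S&\le2\langle b,\eta\rangle-cQ+C(|\psi|^2+e^2+\sqrt\delta\,\mathcal E),\\
\Delta\tilde Q&\le\langle\nabla\tilde Q,\eta\rangle+\bar S\{-cQ+C(|\psi|^2+e^2+\delta\mathcal E)\},\\
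\Delta|\psi|^2&\le-c|\psi|^2+C(e^2+\delta\mathcal E).
\end{aligned}$$

As $\Delta S=o(\bar S)$, we obtain (5.2.1) and the upper bound in (5.2.2). The lower bound follows from the same expansions.

By (5.2.2), ℋ′/ℋ ≤ 1 − x + y, where

$$x=c\bar S\mathcal E/\mathcal H,\qquad y=\{\langle\nabla\tilde Q,\eta\rangle+C\bar Se^2\}/\mathcal H .$$

We take c small enough for x ≤ 1/2. The quantities |Ey| and E|y|ⁱ, i ≥ 2, are $O(\bar Sh^2/\mathcal H)$. Also

$$(\bar S'/\bar S)^{-\ell}=1-2\ell\langle b,\eta\rangle/\bar S+O(\mathcal F/\bar S).$$

On multiplying, the cross terms have expectation $O(h^2/\sqrt{\mathcal H})$, which is $O(\bar Sh^2/\mathcal H)$. Therefore

$$EV'/V\le(1-x)^r+C_\ell\,\mathcal E/\bar S+C_{r,\ell}\,\bar Sh^2/\mathcal H .$$

Now $\mathcal E/\bar S$ is both o(1) and at most Cx, while (1−x)ʳ ≤ 1 − min(rx,1)/2. For r large, the first two terms thus add up to at most 1 − x/4. This gives

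$$E\Delta(hV)\le(h/\bar S)^{\ell-1}\omega^{r-1}(-c\mathcal E+Ch^2).$$

Since ℰ ≥ cωh², (5.2.3) follows. ∎

**Lemma 4**

*From any point of ℛ, Eτ ≤ CN. From the start of Theorem 2, except on an event whose probability is smaller than any power of h, we have τ ≤ N log²N, and the bounds on ℋ and ψ defining ℛ still hold at time τ.*

*Proof:*

By (5.2.1), for A large the variable X = p − A(S+A₁|ψ|²) satisfies EΔX ≥ −Ch². By Lemma 2, E(ΔX)² ≥ ch² and ΔX = o(1). For a large constant Λ, the bounded function e^{ΛX} therefore has drift at least ch². Hence Eτ ≤ CN, and the Markov property gives P(τ > N log²N) ≤ exp(−c log²N).

The bound on ψ is preserved by (5.1.2) when δ is small. By (5.2.3) with ℓ = 1, E(hV_τ) ≤ C, so that $E\omega_\tau^r\le Ch^{-2}$. Thus P(ω_τ > h^{−κ}) ≤ Ch^{κr−2}, and r is arbitrary. ∎

Summing (5.2.3) gives a bound which we shall use twice. For any stopping time τ′ ≤ τ, any r ≥ 0, and i = 0 or 1,

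$$E\sum_{n<\tau'}\omega_n^r(h/\bar S_n)^i\mathcal E_n\le Ch^2\,E\sum_{n<\tau'}(h/\bar S_n)^i+Ch.\tag{5.2.4}$$

### 5.3. *The role of the format*

Put $\varepsilon(t)=\sqrt t+\sqrt{h/t}$, and write ε for $\varepsilon(\bar S)$. Define

$$Y_j=|b_j|^2-\sum_{l\ne j}|b_l|^2,\qquad G=\varepsilon\mathcal H/\bar S,\qquad U_j^\pm=Y_j\pm A_2G .$$

Call a state of ℛ *regular* if S ≥ M₀h and ω⁴ ≤ S/h. Call it *j-regular* if, in addition, |b_j| is the largest norm. At regular states, ε is as small as we wish for M₀ large and δ small. At irregular states, $\bar S/h\le C\omega^4$.

**Lemma 5**

*Take A₂ and M₀ large, and let U = U_j^±. Throughout ℛ we have $|U|\le C\bar S$ and*

$$\Delta U=\langle b^\sharp,\eta\rangle+O(\mathcal F),\qquad b^\sharp=2(2b_j-b)+O(\varepsilon\bar S^{1/2})\in H,\tag{5.3.1}$$

*where b^♯ depends only on the current state. At j-regular states, U = S{1+O(ε)} and*

$$\pm(E\Delta U_j^\pm-\nu_j\sigma^2h^2)\le C\varepsilon h^2,\qquad E(\Delta U)^2=4\sigma^2h^2U\{1+O(\varepsilon)\}.\tag{5.3.2}$$

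*Proof:*

Write Y_j = ⟨b,Jb⟩, where J = I on H_j and J = −I on the other H_l. The trace of J is ν_j.

In the derivative of B in the direction Jb, all the products containing b_j cancel. This derivative therefore has norm at most 2z, where z = S − |b_j|². Lemma 2 gives

$$E\Delta Y_j=\nu_j\sigma^2h^2+O\big(z\sqrt{\mathcal E}+\bar S^{1/2}\mathcal E\big).$$

At a j-regular state, z ≤ dQ/S ≤ Ch(h/S)^{3/4}. The error is then O(εℰ).

The term G serves to absorb this error. Write $G=m(\bar S)\mathcal H$, with m(t) = ε(t)/t. Throughout ℛ,

$$\Delta m=2\frac{dm}{dt}\langle b,\eta\rangle+O(m\mathcal F/\bar S),\qquad \Delta m\,\Delta\mathcal H=O(\varepsilon e^2).$$

Together with (5.2.2), this proves (5.3.1) and

$$E\Delta G\le\varepsilon\{-c\mathcal E+Ch^2+C\mathcal E\mathcal H/\bar S^2\}.$$

At regular states $\mathcal H/\bar S^2\le M_0^{-7/4}$, so the last term is absorbed by the first. A large A₂ yields the drift bounds in (5.3.2).

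The second moment follows from (5.3.1), since $\mathcal F\le\varepsilon\bar S^{1/2}h$. The estimates of U follow from the bound on z and from $G\le C\varepsilon\bar S$. ∎

Let χ₀ be smooth and nondecreasing, equal to 0 on (−∞,1] and to 1 on [2,∞). Define s = s_j^± by s = 0 on (−∞,h] and

$$2ts''(t)+\{\nu_j\pm C_1\varepsilon(t)\}s'(t)=\chi_0(t/h),$$

primes on s denoting derivatives. Explicitly,

$$s'(t)=\frac1{2I(t)}\int_h^t\chi_0(y/h)I(y)\frac{dy}y,\qquad I(t)=t^{\nu_j/2}\exp\{\pm C_1(\sqrt t-\sqrt{h/t})\}.$$

The exponential factor is bounded above and below on [h,1]. On [3h,1] we therefore have s ≍ ts′, |s″| ≤ Cs′/t, |s‴| ≤ Cs′/t², and

$$s'(t)\asymp\begin{cases}1&\text{if }\nu_j>0,\\ \log(t/h)&\text{if }\nu_j=0,\\ (t/h)^{-\nu_j/2}&\text{if }\nu_j<0.\end{cases}\tag{5.3.3}$$

For all t ≤ 1, we have s′ + h|s″| ≤ C(1+t₊/h)^{D/2}.

Apply Taylor's formula at a j-regular state. The third-order term is O(s′h³/√S) = o(εs′h²). The errors in (5.3.2) contribute at most Cε(s′+U|s″|)h² in the unfavourable direction. Once C₁ε(U) ≤ 1, the differential equation bounds this by Cε(1+s′)h², with C independent of C₁.

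Choose C₁ large, and then M₀ large and δ small. At j-regular states we obtain

$$E\Delta s_j^+(U_j^+)\le Ch^2,\qquad E\Delta s_j^-(U_j^-)\ge h^2\{c+\sqrt S\,(s_j^-)'(U_j^-)\}.\tag{5.3.4}$$

### 5.4. *Proof of Theorem 2 (ii)*

Put W⁺ = Σ_j s_j⁺(U_j⁺). At a j-regular state, the U_l⁺ with l ≠ j are negative before and after the step. Hence EΔW⁺ ≤ Ch² by (5.3.4). At an irregular state, (5.3.1) gives

$$E\Delta W^+\le C(\bar S/h)^{1+D/2}\mathcal E\le C\omega^{4+2D}\mathcal E .$$

Initially W⁺ = O(h). By (5.2.4) with i = 0 and Lemma 4, EW⁺_τ ≤ C.

Discard the exceptional event of Lemma 4. If S_τ ≥ δ, then U_j⁺ ≥ δ/2 for some j, because Q_τ = o(1). By (5.3.3) and ν_j ≤ ν, we then have W⁺_τ ≥ c/γ_N. This case has probability at most Cγ_N.

In the remaining case p has left [c₁/2, 1−c₁/2]. Since λ − p = o(1), class 0 or class 1 has weight less than c₁. Thus T_A ≤ τ ≤ N log²N. ∎

### 5.5. *Proof of Theorem 2 (i)*

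*Keeping the weights balanced.* Put

$$R=(p-1/2)^2+A_3(S+A_1|\psi|^2),\qquad R_0=1/100,\qquad \chi=e^{-\Lambda R}-e^{-\Lambda R_0}.$$

For A₃ large, EΔR ≤ Ch² by (5.2.1). Moreover

$$\Delta R=\langle2p-1+2A_3b,\eta\rangle+O(\mathcal F).$$

For δ small, it follows that E(ΔR)² ≥ ch² when R ≥ R₀/2. Since b^♯ is orthogonal to constants, we also have $E(\Delta U\Delta R)=O(\bar Sh^2+h\mathcal E)$.

Write s for s_j⁻(U_j⁻), and put D₁ = 1+D/2. At a j-regular state with R < R₀, the product rule and (5.3.4) give

$$E\Delta(s\chi)\ge\chi h^2(c+\sqrt S\,s')+s\,e^{-\Lambda R}\Big\{\frac{\Lambda^2}3E(\Delta R)^2-C\Lambda h^2\Big\}-C\Lambda e^{-\Lambda R}s'h\mathcal E .$$

If S ≥ h^{1−κ}, then hℰ ≤ CSh², and the last term can be included in the braces. Otherwise it is O(h^{3−κD₁}).

Choose Λ so that the braces are nonnegative when R ≥ R₀/2. When R < R₀/2, χ is bounded below, and the middle term is at least −χh²√S s′ for δ small. Thus

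$$E\Delta(s\chi)\ge c\chi h^2-Ch^{3-\kappa D_1}\,1\{S<h^{1-\kappa}\}.\tag{5.5.1}$$

From now on δ is fixed.

*A submartingale.* Take V as in Lemma 3, with ℓ = D+2 and r ≥ 8(ℓ+D₁) large. Define

$$W_j=\{s_j^-(U_j^-)\chi-M_1h-hV\}_+,\qquad W=\sum_{j:\ \nu_j=\nu}W_j .$$

Since $s\le Ch(\bar S/h)^{D_1}$, the inequality W_j > 0 implies

$$1\ge\chi\ge cM_1(h/\bar S)^{D_1},\qquad \omega^r\le C(\bar S/h)^{\ell+D_1},\qquad Y_j>0 .$$

For M₁ large, such a state is j-regular. The negative term in (5.5.1) is then o(χh²), because 2κD₁ < 1. Also EΔ(hV) ≤ Cχh²/M₁ by (5.2.3). Hence, for M₁ large,

$$E\Delta W\ge c\chi h^2\,1\{W>0\}.\tag{5.5.2}$$

Let τ₁ be the minimum of τ and the first time that R ≥ R₀. Define τ₂ likewise with R₀/2. The sequence W is a submartingale up to τ₁. We shall prove that

$$EW_{\tau_1}\ge c.\tag{5.5.3}$$

*Where the chain spends its time.* Initially R = o(1), while R ≥ c at time τ₂ outside the exceptional event of Lemma 4. As EΔR ≤ Ch², we have Eτ₂ ≥ cN. Put

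$$\Theta=1/h+E\sum_{n<\tau_2}h/\bar S_n ,$$

and count the visits made before τ₂.

At irregular states, $\bar S/h\le C\omega^r$. The same holds at j-regular states with W_j = 0, since sχ ≥ cS there. By (5.2.4) with i = 1, the expected number of visits to all these states is at most CΘ.

Next suppose ν_j < ν. The definition of the ν_j gives ν_j + ν ≤ 0, so ν_j ≤ −1. Consider the nonnegative function

$$\int_{-\infty}^{U_j^+}\chi_0(y/h)\,dy,$$

whose initial value is O(h). Its drift is at most −ch² at j-regular states, by (5.3.2), and is zero at the other regular states. At irregular states it is at most

$$C(\mathcal E+\bar Sh)\le C\omega^8(h/\bar S)\mathcal E .$$

By (5.2.4), the expected number of visits to j-regular states is again at most CΘ.

Let N₊ be the expected number of visits with W > 0. Let N₀ be the expected number with W = 0 and S ≤ M₂h. We have shown that Eτ₂ ≤ N₊ + CΘ. On the other hand,

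$$\Theta\le1/h+N_++N_0+E\tau_2/M_2 .$$

Taking M₂ large gives

$$N_++N_0\ge cN.\tag{5.5.4}$$

*Leaving the set S ≤ M₂h.* Let n₀ = ⌊1/h⌋. We claim that from any state of ℛ with S ≤ M₂h and R < R₀/2,

$$P(\tau_1>n_0,\ W_{n_0}\ge h)\ge c.\tag{5.5.5}$$

Choose j with ν_j = ν, and b\* ∈ H_j of large norm. If b/√h is in a small fixed ball around b\* and R ≤ 3R₀/4, then ω ≤ 2 and W_j ≥ h.

Follow the chain until |αⁿ − α⁰|/√h exceeds |b\*| + √M₂ + 1. Until then, ℋ ≤ Ch² and R ≤ 3R₀/4, so τ₁ has not occurred. Squaring and summing (5.1.2) over at most n₀ steps gives

$$\sum|\psi^n|^2\le C\Big(|\psi^0|^2+\sum e_n^2\Big).$$

Here |ψ⁰|² ≤ h, and Σe_n² ≤ Ch with probability 1−o(1). With that probability, Σℱ_n ≤ Ch, and hence Σ|μ_n|² ≤ Ch².

Consider the process (α^{⌊t/h⌋} − α⁰)/√h, 0 ≤ t ≤ 1. After the stopping time, continue it by independent centred Gaussian increments of covariance σ²hI. Take any sequence of typical samples and starting states, and a subsequence along which the initial values of p and b/√h converge.

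By Lemma 2 and the functional central limit theorem for martingales, the martingale part converges to a nondegenerate Brownian motion. With probability 1−o(1), the derivative of the interpolated drift part has its L²[0,1] norm bounded by a fixed constant. The pair is therefore tight, and every limit is a Brownian motion plus an adapted drift with this bound.

By Girsanov's theorem, each limit gives positive probability to every tube around the straight path which takes b/√h to b\*. The portmanteau theorem then proves (5.5.5).

*Conclusion.* Let 𝒞_n be the increasing compensator of W stopped at τ₁. By (5.5.2), E𝒞_{τ₁} ≥ ch²N₊.

By (5.5.5), each visit counted in N₀ is followed, within n₀ steps, by an expected increase of 𝒞 of at least ch. Each increment of 𝒞 is counted at most n₀ times in this way. Hence E𝒞_{τ₁} ≥ ch²N₀. Together with (5.5.4), this proves (5.5.3).

Now W_{τ₁} ≤ C/γ_N by (5.3.3), and W_{τ₁} vanishes if R ≥ R₀. By Lemma 4, with probability at least cγ_N we therefore have τ₁ ≤ N log²N and, at time τ₁,

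$$\delta\le S\le2\delta,\qquad |p-1/2|\le1/10,\qquad Q+|\psi|^2=o(1).$$

Up to that time all the weights exceed c₀, so no A event has occurred. The parameter is within o(1) of the compact set of splits φ_a with values in [1/3,2/3] and with Var_Π(a) ≥ δ.

Each of these splits satisfies the threshold condition of Theorem 1 when c(N) ≤ c₀. Finitely many of the neighbourhoods supplied by that theorem cover the set. The strong Markov property completes the proof. ∎

## 6. Illustrations

### 6.1. *The Stouffer–Toby table*

The latent class example of CD88 has four binary items and two classes, and SEM is run with three. Goodman's estimates, given in Table 2 of CD88, satisfy (H1)–(H3). Take them as φ\*, with a constant threshold in (0,c₀].

Here ν = −2. From a duplicated class, the third class survives with probability of exact order N^{−1/2} for typical samples. From a random start with full support, the probability does not tend to zero. These are asymptotic statements, and they do not contradict the particular run reported in CD88.

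Zero probabilities arise easily at the actual sample size. At Goodman's estimates, the expected number of negative answers to the first item in the first class is 216 × 0.279 × 0.007 ≈ 0.42. A single S-step thus produces a permanent zero with probability above one half. The positivity condition used in CD88 to obtain irreducibility fails for this model.

### 6.2. *Independent items*

Let K\* = 1, and start SEM with two classes from a random partition. For a constant threshold in (0,c₀] and typical samples, Theorem 2 gives the following orders.

Table 1: probability that SEM reports two classes for ever.

| Format | ν | Order |
|---|---|---|
| 3×2 | 1 | 1 |
| 4×2×2 | 1 | 1 |
| m×m | 0 | 1/log N |
| 3×2×2 | 0 | 1/log N |
| 2×2×2 | −1 | N^{−1/4} |
| 2^d, d ≥ 3 | 2−d | N^{−(d−2)/4} |

Among two-way tables, this procedure is therefore consistent under independence exactly for the square ones.
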